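# HALF-SPACE DEPTH ALONE MAKES STABLE MINIMA ROBUST TO SPARSE OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent with step size η can settle only where the top eigenvalue of the loss Hessian is at most $2/\eta$. A recent theorem shows that two-layer ReLU networks with this property gain little by fitting sparse outliers among samples of large half-space depth. It assumes bounded outputs, a teacher of low complexity, and a design on which every kink through the deep region has weight bounded below. We remove all three assumptions and find the optimal rate. For every design in $\mathbb R^m$, every teacher and every stable network, the gain on the $n_T$ deep samples is of order at most $n_T^{-\alpha}$, where $\alpha=\min\{\frac23,\frac{m+3}{2m+3}\}$. A logarithmic factor appears only for $m=2,3$. Stable global minimizers attain this order, with the same powers of the step size, the corruption rate and the amplitude. The weight assumption therefore has no effect on the exponent when $m\ge3$, and dropping it lowers the exponent to exactly $2/3$ when $m\le2$.

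## 1 INTRODUCTION

A wide network can memorize any labels (Zhang et al., 2017), yet training with large steps often leaves wrong labels unfitted. One explanation is that large steps exclude sharp minima (Wu et al., 2018; Cohen et al., 2021).

Anonymous (2027), which we call *the source*, makes this explanation quantitative for sparse additive outliers. Its Theorem 5 gives a floor on the training loss over the deep samples, those that no half-space separates from most of the data. The floor is the teacher's loss, plus half the network's clean error, minus a remainder of order $n_T^{-(m+3)/(2m+3)}$ up to logarithms.

That theorem has three substantial hypotheses. The outputs must obey a bound fixed in advance, and the source leaves open what would ensure this. The teacher must satisfy the stability budget. Finally, the design must be bounded, and every hyperplane meeting the deep region must have a geometric weight bounded away from zero. One binary feature already violates the last condition at small depth thresholds. We show that none of these hypotheses is needed.

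> **Informal version of Theorems 4 and 5.** Take any points in $\mathbb R^m$ and any teacher, and corrupt each response independently with a random sign. With high probability, every η-stable network satisfies the floor on the deep samples, with a remainder of order $n_T^{-\min\{2/3,\,(m+3)/(2m+3)\}}$ at fixed parameters, up to logarithms if $m=2,3$. In every dimension there are designs on which a stable global minimizer gains this much.

The proof has three steps. Stability bounds the neurons at each point by the inverse of its depth. The deep region is covered by boundedly many simplices with deep vertices. On a simplex, a neuron may be arbitrarily steep, but it splits into few pieces on each of which its preactivation is bounded.

**Related work.** Mulayoff et al. (2021) and Nacson et al. (2023) derive a weighted variation bound from stability. Qiao et al. (2024) and Liang et al. (2025; 2026) deduce statistical guarantees from it, and Liang et al. (2026) bring in half-space depth. Their interior rates, like the source's, need a lower bound on the weight. Yang & Shi (2026) study ReLU atoms normalized by their height on a convex body, with errors measured under the volume measure. Our estimates must hold for every empirical measure. Bellec (2018) found that geometric spacing slows univariate convex regression from $n^{-4/5}$ to $n^{-2/3}$, and our low-dimensional lower bound adapts that design. Other borrowed tools are credited where they are used.

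**Roadmap.** Section 2 fixes the model, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 SETUP

The design $X_1,\dots,X_n\in\mathbb R^m$ is deterministic and arbitrary, with repetitions allowed. A random design is covered by conditioning. Networks have the form
$$f_\theta(x)=\sum_{k=1}^K v_k\,\ell_k(x)_++\beta,\qquad \ell_k(x):=w_k^\top x-b_k,$$
with all parameters trainable. Upper bounds are uniform in the width $K$. The symbol $c_m$ denotes a positive constant depending only on $m$, which may change between occurrences.

### 2.1 DATA AND OUTLIERS

The teacher $f_0$ is any real function, and
$$Y_i=f_0(X_i)+\xi_i,\qquad \xi_i:=AB_iS_i .$$
Here $A>0$, $B_i\sim\mathrm{Bernoulli}(\varepsilon)$ with $\varepsilon\in(0,1]$, and $S_i$ is a uniform sign. All these variables are independent. The training loss is $L_n(\theta):=n^{-1}\sum_i(f_\theta(X_i)-Y_i)^2$.

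### 2.2 STABILITY

**Definition 1 (Stability).** A parameter θ is *η-stable* if $\ell_k(X_i)\ne0$ for all $i,k$ and $\lambda_{\max}(\nabla^2L_n(\theta))\le2/\eta$.

These are the source's conditions (A0) and (A1). Stationarity is not required.

## 3 MAIN RESULTS

### 3.1 What the bound compares

Let $\operatorname{depth}(x)$ be the smallest fraction of the sample in a closed half-space containing $x$. For $T\in(0,1]$ put
$$\Omega_T:=\{x:\operatorname{depth}(x)\ge T\},\qquad I_T:=\{i:X_i\in\Omega_T\},\qquad n_T:=|I_T|.$$
The set $\Omega_T$ is convex. We assume $n_T\ge1$, so that the deep training loss, clean error and realized corruption rate are defined:
$$L_T(\theta):=\frac1{n_T}\sum_{i\in I_T}(f_\theta(X_i)-Y_i)^2,\quad E_T(\theta):=\frac1{n_T}\sum_{i\in I_T}(f_\theta(X_i)-f_0(X_i))^2,\quad \hat\varepsilon_T:=\frac1{n_T}\sum_{i\in I_T}B_i .$$
The teacher's deep loss equals $A^2\hat\varepsilon_T$.

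### 3.2 What stability gives on an arbitrary design

The first lemma replaces the output bound. Up to the bias β, that bound follows from stability, whatever the responses are.

**Lemma 2 (Envelope from stability).** *If θ is η-stable and $\operatorname{depth}(x)>0$, then*
$$|f_\theta(x)-\beta|\le\sum_k|v_k|\,\ell_k(x)_+\le\frac{(m+1)^2}{\eta\operatorname{depth}(x)} .$$

The second lemma replaces the weight condition. A *simplex* is the convex hull of $m+1$ points, possibly degenerate. Put $J_T:=T^{-\lfloor m/2\rfloor^2}$.

**Lemma 3 (Simplicial cover).** *The region $\Omega_T$ is covered by at most $c_mJ_T$ simplices whose vertices have depth at least $T/(m+1)$.*

### 3.3 Main result

Set
$$\alpha_m:=\frac{m+3}{2m+3},\qquad \alpha:=\min\{\tfrac23,\alpha_m\},\qquad \mathcal L:=\begin{cases}\log^m(4n_T),&m\in\{2,3\},\\1,&\text{otherwise,}\end{cases}$$
and $\Lambda_\delta:=\log^3(4n_T)+\log(1/\delta)$.

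**Theorem 4 (Training-loss floor on every design).** *Fix any design, any teacher, $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every η-stable θ satisfies*
$$L_T(\theta)\ \ge\ A^2\hat\varepsilon_T+\tfrac12E_T(\theta)-\Delta, \tag{1}$$
*where*
$$\Delta=c_m\mathcal L\left[\Big(\frac1{\eta T}\Big)^{2-2\alpha}\Big(\frac{J_TA^2\varepsilon}{n_T}\Big)^{\alpha}+\Big(A^2+\frac1{\varepsilon\eta^2T^2}\Big)\frac{J_T\Lambda_\delta}{n_T}\right]. \tag{2}$$

**Floor and recovery.** No stable network beats the teacher's deep loss by more than Δ. If $L_T(\theta)\le A^2\hat\varepsilon_T+\varepsilon_{\rm opt}$, then $E_T(\theta)\le2\Delta+2\varepsilon_{\rm opt}$.

**The remainder.** The design enters (2) only through $n_T$, and the teacher does not enter at all. At fixed parameters the first term dominates. It grows like $A^{2\alpha}$. The source's leading term grows like $A^2$, because its budget itself grows with $A$.

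### 3.4 What the geometry still decides

The leading term of (2) is attained by true minima.

**Theorem 5 (Matching lower bound).** *Fix $m$, $A$, ε, $\eta\in(0,\frac12]$ and $T\in(0,\frac1{4m+4}]$. Put $J'_T:=1$ if $m=1$ and $J'_T:=1/T$ otherwise. For every large $n$ there is a design in the unit ball with $n_T=n$ and the following property. For $f_0=0$, with probability tending to one, $L_n$ has an η-stable global minimizer θ such that $\max_i|f_\theta(X_i)|\le A$ and*
$$A^2\hat\varepsilon_T-L_T(\theta)=E_T(\theta)\ \ge\ c_m\Big(\frac{J'_T}{\eta}\Big)^{2-2\alpha}\Big(\frac{J'_TA^2\varepsilon}{n}\Big)^{\alpha}.$$

The powers of $n_T$, η, $A$ and ε in the leading term are therefore optimal in every dimension. For $m=2,3$ so is the power of $T$.

For $m\le2$, the source's weight condition does improve the exponent. Given a unit vector $u$ and an offset $t$, let $p$ be the fraction of samples with $u^\top X_i>t$, let $\bar x$ be their mean, and let $s:=n^{-1}\sum_i(u^\top X_i-t)_+$. The weight of $(u,t)$ is $ps\sqrt{1+|\bar x|^2}$, or $0$ if $p=0$. Let $g_T$ be its infimum over the oriented hyperplanes meeting $\Omega_T$. This is the source's $g^{\min}_{\mathcal D}(T)$.

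**Theorem 6 (Designs of positive weight).** *Suppose the design lies in the unit ball and $g_T>0$. Put $V:=(1/g_T+1/T)/\eta$. Then Theorem 4 also holds with*
$$\Delta=c_m\left[V^{2-2\alpha_m}\Big(\frac{A^2\varepsilon}{n_T}\Big)^{\alpha_m}+\Big(A^2+\frac{V^2}{\varepsilon}\Big)\frac{\Lambda_\delta}{n_T}\right].$$

This is the source's rate without its logarithm, its output bound or its condition on the teacher.

### 3.5 Extensions

**Corollary 7.** *Theorem 4 has the following variants.*

*(a) Realized sharpness. With probability at least $1-\delta$, (1) holds for every θ with no sample on a kink, provided that in (2) one replaces $1/\eta$ by $\lambda:=\lambda_{\max}(\nabla^2L_n(\theta))$ and δ by $\delta/(2\lambda)$.*

*(b) Adversarial locations. If the $B_i$ are fixed arbitrarily before the signs are drawn, the theorem holds with*
$$\Delta=c_m\Big[\mathcal L\,(\eta T)^{2\alpha-2}\,\hat\varepsilon_T^{\,1-\alpha}\,(J_TA^2/n_T)^{\alpha}+J_TA^2\log(7n_T/\delta)/n_T\Big].$$

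*(c) Mixed dimensions. If $n'$ samples lie in an affine subspace of dimension $m'\ge1$, the theorem holds on this subsample for every θ that is η-stable on the full sample. Depth is computed within the subsample, and (2) is evaluated at $m'$ and $\eta n'/n$.*

Parts (a) and (c) address two further questions from the source's discussion.

## 4 DISCUSSION

**Relation to the source.** We keep its corruption model, its floor and the quadratic identity behind the floor. Its geometric assumption (A3) has two parts: deep samples exist, and $g_T>0$. Its sphere example shows that the first part is necessary. Theorems 4–6 determine the effect of the second on the exponent.

**Why $2/3$ appears.** Without a weight bound, a steep neuron can act on the sample like a step function. Steps contribute $n^{-2/3}$ and ordinary kinks contribute $n^{-\alpha_m}$. Proposition C.2 shows that nothing worse can occur. The two rates cross at $m=3$.

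**What remains open.** We do not determine the logarithmic factor for $m=2,3$, or the best power of $T$ in the other dimensions. We treat squared loss only. Theorem 5 shows that bad stable minima exist, and makes no claim that gradient descent finds them.

## A HOW THE PROOFS FIT TOGETHER

Appendix B proves Lemmas 2 and 3. Appendix C bounds the complexity of neurons on a simplex through Gaussian small-ball probabilities, in the spirit of Kuelbs & Li (1993). Appendix D turns this bound into the floor. Appendix E proves Theorem 5 and can be read independently.

**Notation.** We write $|\cdot|$ for the unnormalized Euclidean norm or for cardinality, γ for a standard Gaussian vector, and $\sigma^2:=A^2\varepsilon$. Put $q_*:=\max\{2,2m/3\}$, so that $\alpha=(q_*+2)/(2q_*+2)$. Besides textbook facts, we use the following results.

**External input A.1 (Packing).**

(i) Suppose a family of measurable subsets of a probability space has at most $c_mr^m$ traces on every $r$-point set, and let $\tau\in(0,1]$. A subfamily whose pairwise symmetric differences have measure at least τ has at most $c_m\tau^{-m}$ members (Haussler, 1995; Matoušek, 1999, Chapter 5). General measures reduce to counting measures by sampling.

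(ii) Take $n$ points in general position in $\mathbb R^m$. Call a $k$-element subset cut off by a half-space a *$k$-set*. A family of $k$-sets whose pairwise symmetric differences have at least $k/(m+1)$ elements has at most $c_m(n/k)^{\lfloor m/2\rfloor}$ members. This is the shallow packing lemma (Dutta et al., 2016) with the bound of Clarkson & Shor (1989).

**External input A.2 (Gaussian measure).**

(i) For finitely many closed symmetric convex sets $C_j$, $\mathbb P(\gamma\in\bigcap_jC_j)\ge\prod_j\mathbb P(\gamma\in C_j)$ (Royen, 2014).

(ii) For a closed set $C$, $\mathbb E\exp(\operatorname{dist}(\gamma,C)^2/4)\le1/\mathbb P(\gamma\in C)$ (Maurey, 1991).

## B GEOMETRY-SIDE PROOFS

### B.1 The envelope

*Proof of Lemma 2.* *Step 1 (two blocks without residuals).* Near θ, the sample outputs are affine in $v$ when the other parameters are fixed, and likewise in $b$. The corresponding principal blocks of the Hessian therefore have no residual term (cf. Botev et al., 2017). They equal $\frac2n\Phi^\top\Phi$ and $\frac2n\Psi^\top\Psi$, where
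$$\Phi_{ik}=\ell_k(X_i)_+,\qquad \Psi_{ik}=v_k\mathbf 1\{\ell_k(X_i)>0\}.$$
Stability gives $\|\Phi\|_{\rm op}^2,\|\Psi\|_{\rm op}^2\le n/\eta$. For any index set $U$, Cauchy–Schwarz applied to $\Phi^\top\mathbf 1_U$ and $\Psi^\top\mathbf 1_U$ yields
$$\sum_k|v_k|\cdot\big|\{i\in U:\ell_k(X_i)>0\}\big|\cdot\sum_{i\in U}\ell_k(X_i)_+\ \le\ \frac{n|U|}{\eta}. \tag{3}$$

*Step 2 (choice of $U$).* While $x$ lies in the convex hull of the remaining samples, remove a group of at most $m+1$ samples whose hull contains $x$, using Carathéodory's theorem. Suppose $r$ groups are removed, with union $U$. Some closed half-space contains $x$ and no remaining sample. Hence $n\operatorname{depth}(x)\le|U|\le(m+1)r$.

*Step 3 (assembly).* Each group contains a sample with $\ell_k(X_i)\ge\ell_k(x)$. So (3) gives $r^2\sum_k|v_k|\ell_k(x)_+\le n(m+1)r/\eta$. Divide by $r^2$ and use Step 2. □

### B.2 The cover

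The argument follows the idea of combinatorial Macbeath regions (Mustafa & Ray, 2017).

*Proof of Lemma 3.* *Step 1 (packing).* Let $k:=\lceil Tn\rceil$. Perturb the samples into general position, so slightly that every index set cut off by a half-space is still cut off by one. Each such set with at least $k$ elements contains a $k$-set of the perturbed sample. Choose a maximal family $M_1,\dots,M_R$ of these $k$-sets with pairwise symmetric differences of size at least $k/(m+1)$. By Input A.1(ii), $R\le c_mT^{-\lfloor m/2\rfloor}$.

*Step 2 (centerpoints).* Let $p_j$ be a centerpoint of the unperturbed samples indexed by $M_j$. Every closed half-space containing $p_j$ contains at least $k/(m+1)$ of them. In particular $\operatorname{depth}(p_j)\ge T/(m+1)$.

Suppose $x\in\Omega_T$ lies outside $\operatorname{conv}\{p_j\}$. Then a closed half-space $H$ contains $x$ and no $p_j$. It contains at least $k$ samples, so by maximality it misses fewer than $k/(m+1)$ samples of some $M_j$. But $p_j$ lies in a closed half-space disjoint from $H$, a contradiction. Thus $\Omega_T\subseteq\operatorname{conv}\{p_j\}$.

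*Step 3 (triangulation).* By repeating points, assume $R\ge m+1$. If the $p_j$ are in general position, the upper bound theorem gives their hull at most $c_mR^{\lfloor m/2\rfloor}$ simplicial facets. Joining these to one vertex covers the hull. Otherwise, perturb the $p_j$ and pass to the limit along a subsequence on which the simplices have fixed index sets. □

## C SMALL-BALL ESTIMATES FOR NEURONS

### C.1 Bounded preactivations

For a nonempty index set $U$ let
$$Z_U:=\sup\Big\{\Big|\sum_{i\in U}\gamma_i\,\ell(X_i)_+\Big|:\ \ell\text{ affine},\ \max_{i\in U}|\ell(X_i)|\le1\Big\}.$$

**Lemma C.1.** *For $q\in\{2m/3,q_*\}$ and all $t>0$, $\ \mathbb P(Z_U\le t\sqrt{|U|})\ge\exp(-c_mt^{-q})$.*

*Proof.* Write $k:=|U|$.

*Step 1 (coordinates).* The affine sample vectors on $U$, with the sup norm, form a space of dimension at most $m+1$. John's theorem gives $y_i\in\mathbb R^{m+1}$ with $|y_i|\le1$ such that every admissible ℓ satisfies $\ell(X_i)=a^\top y_i$ on $U$ for some $|a|\le\sqrt{m+1}$. By homogeneity it suffices to bound $\sum_i\gamma_i(a^\top y_i)_+$ over unit vectors $a$.

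*Step 2 (nets).* Put $H_a:=\{i\in U:a^\top y_i>0\}$ and $d(a,a'):=|H_a\triangle H_{a'}|/k+|a-a'|$. As in Matoušek (1996) and Siegel (2023), let μ be the average of the empirical measure of the $y_i$ and the uniform measure on $\mathbb S^m$. The half-spaces with normals $a$ and $a'$ differ on a set of μ-measure at least $d(a,a')/(2\pi)$. Half-spaces through the origin of $\mathbb R^{m+1}$ have at most $c_mr^m$ traces on $r$ points. So Input A.1(i) gives, for each $j\ge0$, a $2^{-j}$-net $\mathcal N_j$ of $(\mathbb S^m,d)$ with $|\mathcal N_j|\le c_m2^{jm}$.

*Step 3 (test vectors).* Give each $b\in\mathcal N_j$, $j\ge1$, a parent $b'\in\mathcal N_{j-1}$ with $d(b,b')\le2^{1-j}$, and set $\chi_b:=\mathbf 1_{H_b}-\mathbf 1_{H_{b'}}$. At level $0$ set $\chi_b:=\mathbf 1_{H_b}$. The support of $\chi_b$ has at most $2^{1-j}k$ elements, and $|b^\top y_i|\le2^{1-j}$ on it. For $j\ge1$ the latter holds because $0$ lies between $b^\top y_i$ and $b'^\top y_i$. Hence the $m+2$ *test vectors*
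$$\big((b^\top y_i)\chi_b(i)\big)_i,\qquad \big(2^{1-j}y_{i,r}\,\chi_b(i)\big)_i\quad(1\le r\le m+1)$$
have norm at most $2^{3(1-j)/2}\sqrt k$.

Fix $j_0$ with $2^{-j_0}<1/k$. Given $a$, take a nearest $a_{j_0}\in\mathcal N_{j_0}$ and its ancestors $a_j$. Then $H_{a_{j_0}}=H_a$ and $|a-a_j|\le2^{1-j}$, and
$$(a^\top y_i)_+=\sum_{j=0}^{j_0}\big(a_j^\top y_i+(a-a_j)^\top y_i\big)\chi_{a_j}(i).$$
The $j$-th term combines the test vectors of $a_j$ with coefficients in $[-1,1]$.

*Step 4 (probability).* Put $x_j:=2^{3j/2}t$ and $t_j:=t\min\{x_j,1/x_j\}^{1/2}$. The sequence $(x_j)$ is geometric, so $\sum_jt_j\le ct$. If $|\langle\gamma,z\rangle|\le t_j\sqrt k$ for every test vector $z$ of every level $j\le j_0$, then $Z_U\le c_mt\sqrt k$.

Let $\psi(x):=-\log\mathbb P(|\gamma_1|\le x)$. Since $q\ge2m/3$, we have $2^{jm}\le(x_j/t)^q$. By Input A.2(i), the negative logarithm of the probability of the event above is at most
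$$c_mt^{-q}\sum_jx_j^q\,\psi\big(2^{-3/2}\min\{x_j^{3/2},x_j^{1/2}\}\big).$$
For every $p>0$, $\psi(x)\le c_px^{-p}$ on $(0,\infty)$. So the $j$-th summand is at most $c_m\min\{x_j,1/x_j\}^{q/2}$, and the sum is at most $c_m$. Rescale $t$. □

### C.2 Arbitrary slopes on a simplex

A *dictionary* on $I\subseteq I_T$ is a set $D\ni\mathbf 1$ of vectors $(\ell(X_i)_+)_{i\in I}$ with ℓ affine and $\max_{i\in I}\ell(X_i)\le1$. It has *type* $(Q,q)$, where $Q\ge1$, if for every nonempty $O\subseteq I$ and every $t>0$,
$$\mathbb P\Big(\sup_{g\in D}\Big|\sum_{i\in O}\gamma_ig_i\Big|\le t\sqrt{|O|}\Big)\ \ge\ \exp(-Qt^{-q}).$$

The next proposition is the central estimate. It requires no lower bound on ℓ.

**Proposition C.2.** *Suppose $X_i\in\operatorname{conv}\{p_0,\dots,p_m\}$ for all $i\in I$. The dictionary generated by the affine functions with $\max_j\ell(p_j)=1$ has type $(c_m\mathcal L^3,q_*)$.*

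*Proof.* Fix $O$, and write $k:=|O|$ and $q:=q_*$.

For $m=1$, the formula $\ell_+=\int_0^1\mathbf 1\{\ell>s\}\,ds$ bounds the supremum by twice the largest absolute partial sum of the $\gamma_i$, ordered along the line. Embed these sums in a Brownian motion $W$ and use the classical bound $\mathbb P(\sup_{s\le1}|W_s|\le t)\ge e^{-\pi^2/(8t^2)}$.

Now let $m\ge2$. By Input A.2(i), at the cost of a factor $m+1$ in $Q$, it suffices to treat the functions with $\ell(p_0)=1$.

*Step 1 (a product set containing the support).* Write $X_i=\sum_{j=0}^mz_{ij}p_j$ as a convex combination. Then
$$\ell(X_i)=1-\sum_{j=1}^m\lambda_jz_{ij},\qquad \lambda_j:=1-\ell(p_j)\ge0 .$$
Let $G:=\{i\in O:\lambda_jz_{ij}<1\text{ for }j=1,\dots,m\}$. All terms $\lambda_jz_{ij}$ are nonnegative. Therefore $\ell(X_i)_+=0$ on $O\setminus G$, and $|\ell(X_i)|\le m$ on $G$.

*Step 2 (boxes).* We use the range-tree decomposition (Bentley, 1980). Let $s:=\lceil\log_2k\rceil$. For each $j$, sort $O$ by $z_{ij}$. For $l=0,\dots,s$, cut this order into consecutive blocks of $2^{s-l}$ indices, the last possibly shorter. By binary expansion, every initial segment is a disjoint union of blocks, at most one for each $l$.

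A *box* of level $\mathbf l=(l_1,\dots,l_m)$ is a nonempty intersection of blocks, one of level $l_j$ from each order $j$. The boxes do not depend on ℓ. Those of level $\mathbf l$ partition $O$, and each has at most $2k\,2^{-\|\mathbf l\|_\infty}$ elements. The set $G$ is an intersection of $m$ initial segments, so it is a disjoint union of boxes, at most one per level. By Step 1,
$$\Big|\sum_{i\in O}\gamma_i\,\ell(X_i)_+\Big|\ \le\ m\sum_{\mathbf l}\ \max_{U\text{ of level }\mathbf l}Z_U .$$

*Step 3 (summation).* Take positive weights $\omega_{\mathbf l}$ with sum at most $1$. Require $Z_U\le t\omega_{\mathbf l}\sqrt k/m$ for every level $\mathbf l$ and every box $U$ of that level. Then the supremum is at most $t\sqrt k$. By Input A.2(i) and Lemma C.1, the negative logarithm of the probability of this event is at most
$$c_mt^{-q}\sum_{\mathbf l}\omega_{\mathbf l}^{-q}\sum_{U\text{ of level }\mathbf l}(|U|/k)^{q/2}\ \le\ c_mt^{-q}\sum_{\mathbf l}\omega_{\mathbf l}^{-q}\,2^{-(q/2-1)\|\mathbf l\|_\infty}.$$
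Here we used $q\ge2$ and $\sum_U|U|=k$.

If $m\ge4$, then $q>2$. Take $\omega_{\mathbf l}$ to be a small constant times $2^{-(q/2-1)\|\mathbf l\|_\infty/(q+1)}$, and the last sum is at most $c_m$. If $m\in\{2,3\}$, then $q=2$. Equal weights $(s+1)^{-m}$ give the sum $(s+1)^{3m}\le c_m\mathcal L^3$. □

## D THE OFFSET INEQUALITY AND THE FLOOR

Let $D$ be a dictionary on $I\subseteq I_T$ and let $\mathcal G$ be its closed absolutely convex hull. Let $O:=\{i\in I:B_i=1\}$ be the set of outliers.

### D.1 The outliers carry a small share of the energy

The next lemma uses Maurey's sampling method at each dyadic scale, as in restricted-isometry proofs (Haviv & Regev, 2016).

**Lemma D.1.** *Let $u\ge1$. With probability at least $1-2e^{-u}$, we have $|O|\le2\varepsilon|I|+u$ and*
$$\sum_{i\in O}h_i^2\le43\,\varepsilon|h|^2+c_m\big(\log^3(4n_T)+u\big)\qquad\text{for all }h\in\mathcal G .$$

*Proof.* For a fixed $U\subseteq I$, $\mathbb Ee^{|U\cap O|}\le e^{2\varepsilon|U|}$. Hence
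$$\mathbb P(|U\cap O|>2\varepsilon|U|+x)\le e^{-x}. \tag{4}$$
The first claim is the case $U=I$.

Let $\mathcal H$ be the set of indicator vectors of half-spaces on $I$. Sauer's lemma gives $|\mathcal H|\le(n_T+1)^{m+1}$. The formula $\ell_+=\int_0^1\mathbf 1\{\ell>s\}\,ds$ gives $\mathcal G\subseteq\operatorname{conv}(\pm\mathcal H)$.

For $1\le j\le j_0:=\lceil\log_4(4n_T)\rceil$ put $r_j:=\lceil32\cdot4^j\log(4n_T)\rceil$. Let $\mathcal U_j$ consist of the sets $\{i:|\tilde h_i|>\frac34 2^{-j}\}$, where $\tilde h$ is an average of $r_j$ elements of $\pm\mathcal H$. Apply (4) to every set in $\mathcal U_j$ with $x_j:=r_j\log(2|\mathcal H|)+j+u$. The total failure probability is at most $e^{-u}$.

Let $h\in\mathcal G$. Sample $r_j$ elements from a convex representation of $h$. By Hoeffding's inequality and a union bound, some such average satisfies $\|\tilde h-h\|_\infty\le2^{-j}/4$. Its set $U_j\in\mathcal U_j$ obeys
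$$\{i:|h_i|>2^{-j}\}\subseteq U_j\subseteq\{i:|h_i|>2^{-j-1}\}.$$
Therefore
$$\sum_{i\in O}h_i^2\le1+4\sum_j4^{-j}|U_j\cap O|\le1+8\varepsilon\sum_j4^{-j}|U_j|+4\sum_j4^{-j}x_j .$$
Finally, $\sum_j4^{-j}|U_j|\le\frac{16}3|h|^2$ and $\sum_j4^{-j}x_j\le c_m\log^3(4n_T)+u$. □

### D.2 The offset inequality

**Theorem D.2.** *Let $D$ have type $(Q,q)$ and put $\rho:=(q+2)/(2q+2)$. Fix $v_0\in\mathbb R^I$, $V>0$ and $u\ge1$. With probability at least $1-7e^{-u}$, every $h=\beta\mathbf 1+g-v_0$ with $\beta\in\mathbb R$ and $g\in V\mathcal G$ satisfies*
$$2\langle\xi,h\rangle-\tfrac12|h|^2\le c_mQ^{\frac1{q+1}}\Big[V^{2-2\rho}\sigma^{2\rho}|I|^{1-\rho}+\Big(A^2+\frac{V^2}\varepsilon\Big)\big(\log^3(4n_T)+u\big)\Big].$$

*Proof.* *Step 1 (bias and teacher).* Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. Since $\mathbf 1\in\mathcal G\subseteq[-1,1]^I$, we have $P\mathcal G\subseteq2\mathcal G$. Let $g^\dagger$ be the point of the compact convex set $VP\mathcal G$ nearest to $Pv_0$. Split $h$ into
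$$h^{(1)}:=h-Ph,\qquad h^{(2)}:=g^\dagger-Pv_0,\qquad h^{(3)}:=Pg-g^\dagger\in W\mathcal G,\quad W:=4V .$$
The first vector is orthogonal to the other two, and $\langle h^{(2)},h^{(3)}\rangle\ge0$. Hence $|h|^2\ge\sum_r|h^{(r)}|^2$.

The first two vectors lie on fixed lines. For a fixed unit vector $z$, Hoeffding's inequality gives $\langle\xi,z\rangle^2\le2A^2u$ with probability at least $1-2e^{-u}$. So outside probability $4e^{-u}$,
$$2\langle\xi,h\rangle-\tfrac12|h|^2\le8A^2u+2\langle\xi,h^{(3)}\rangle-\tfrac12|h^{(3)}|^2 .$$

*Step 2 (restriction to the outliers).* For $\kappa>0$ and $z\in\mathbb R^O$ define the convex function
$$\Theta_\kappa(z):=\sup_{h'\in W\mathcal G}\sum_{i\in O}(2z_ih'_i-\kappa h_i'^2).$$
Take $\kappa:=1/(86\varepsilon)$. On the event of Lemma D.1,
$$2\langle\xi,h^{(3)}\rangle-\tfrac12|h^{(3)}|^2\le\Theta_\kappa(AS)+c_m\frac{V^2}{\varepsilon}\big(\log^3(4n_T)+u\big).$$

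*Step 3 (random signs).* Condition on $O$. We may assume it is nonempty, since otherwise $\Theta_\kappa=0$. Let
$$C:=\Big\{w\in\mathbb R^O:\sup_{g\in D}\Big|\sum_{i\in O}w_ig_i\Big|\le t\sqrt{|O|}\Big\},\qquad \bar A:=A\sqrt{\pi/2}.$$
Writing $\gamma=w+(\gamma-w)$ with $w\in C$ and completing the square gives
$$\Theta_\kappa(\bar A\gamma)\le2\bar AWt\sqrt{|O|}+\bar A^2\operatorname{dist}(\gamma,C)^2/\kappa .$$
Couple $S_i=\operatorname{sign}\gamma_i$, so that $AS=\mathbb E[\bar A\gamma\mid S]$. Jensen's inequality, Input A.2(ii) and the type of $D$ give
$$\mathbb E\exp\Big(\frac{\kappa}{4\bar A^2}\big[\Theta_\kappa(AS)-2\bar AWt\sqrt{|O|}\big]\Big)\le\exp(Qt^{-q}).$$
Apply Markov's inequality, and choose $t$ to balance the two terms that contain it. Note that $1/(q+1)=2\rho-1$. For any fixed $\kappa>0$, with probability at least $1-e^{-u}$,
$$\Theta_\kappa(AS)\le c\big[(QA^2/\kappa)^{2\rho-1}(A^2W^2|O|)^{1-\rho}+A^2u/\kappa\big]. \tag{5}$$

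*Step 4 (assembly).* In (5) insert $A^2/\kappa=86\sigma^2$ and $A^2|O|\le2\sigma^2|I|+A^2u$. The term $2\sigma^2|I|$ gives the leading term. The term $A^2u$ is absorbed because
$$(\sigma^2)^{2\rho-1}(WA\sqrt u)^{2-2\rho}\le\sigma^2+WA\sqrt u\le2A^2u+W^2 .$$
The failure probabilities sum to $7e^{-u}$. □

### D.3 The floors

*Proof of Theorem 4.* Assign each deep sample to one simplex of Lemma 3 that contains it. This splits $I_T$ into $J\le\min\{c_mJ_T,n_T\}$ nonempty parts, which depend only on the design.

Consider a part $I$, with vertices $p_0,\dots,p_m$ and the dictionary of Proposition C.2. Put $a_k:=|v_k|\max_j\ell_k(p_j)_+$. If $a_k=0$, neuron $k$ vanishes on $I$. Otherwise it equals $\pm a_k$ times an element of the dictionary. Lemma 2 at the vertices gives
$$\sum_ka_k\le V:=\frac{(m+1)^4}{\eta T}.$$
So on $I$, the vector $h:=(f_\theta(X_i)-f_0(X_i))_i$ has the form required by Theorem D.2, for every η-stable θ.

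Apply that theorem to each part with $q=q_*$ and $u=\log(7n_T/\delta)$. Then $\rho=\alpha$ and $Q^{1/(q+1)}\le c_m\mathcal L$. By concavity, $\sum_I|I|^{1-\alpha}\le J^\alpha n_T^{1-\alpha}$. Summing over the parts shows that, with probability at least $1-\delta$,
$$2\langle\xi,h\rangle-\tfrac12|h|^2\le n_T\Delta\qquad\text{on }I_T .$$
Expanding the square gives $n_TL_T(\theta)=|\xi|^2+|h|^2-2\langle\xi,h\rangle$. Since $|\xi|^2=n_TA^2\hat\varepsilon_T$ and $|h|^2=n_TE_T(\theta)$, (1) follows. □

*Proof of Theorem 6.* Let $D$ be generated by the affine ℓ with $|\ell(X_i)|\le1$ on $I_T$. By Lemma C.1 it has type $(c_m,2m/3)$, for which $\rho=\alpha_m$.

The weight of a kink is at most $\sqrt2\,ps$. So (3), with $U$ the whole sample, gives $\sum|v_k||w_k|\le\sqrt2/(\eta g_T)$, summed over the neurons whose kinks meet $\Omega_T$. These neurons satisfy $|\ell_k|\le2|w_k|$ on the unit ball.

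The other neurons sum to an affine function $\ell_0$ on the convex set $\Omega_T$. By Lemma 2, $|\ell_0|\le(m+1)^2/(\eta T)$ there. Writing $\ell_0=(\ell_0)_+-(-\ell_0)_+$ shows that the deep values of $f_\theta-\beta$ lie in $c_mV\mathcal G$. Apply Theorem D.2 with $I=I_T$ and $u=\log(7/\delta)$, and expand the square as before. □

*Proof of Corollary 7.* (a) Apply Theorem 4 with $\eta=2^{-j}$ and failure probability $2^{-j-1}\delta$, for every $j\ge0$. The bias coordinate forces $\lambda\ge2$. So the least $j$ with $\lambda\le2^{j+1}$ satisfies $2^j\le\lambda$.

(b) In Theorem D.2, Step 1 and (5) use only the randomness of the signs. Replace Step 2 by the bound $2\langle\xi,h^{(3)}\rangle-\frac12|h^{(3)}|^2\le\Theta_{1/2}(AS)$. Then sum (5) over the parts, using $\sum|O|^{1-\alpha}\le J^\alpha(n_T\hat\varepsilon_T)^{1-\alpha}$.

(c) Stability was used only through (3). Within the subsample, (3) holds with $n'$ and $\eta n'/n$ in place of $n$ and η. The preactivations restrict to affine functions on the subspace. □

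## E LOWER-BOUND CONSTRUCTIONS

We place many samples at each of a few sites. A network that outputs the mean response at every site is then a global minimizer.

### E.1 Sites that are cheap to interpolate

**Lemma E.1.** *For every $N_0\ge2$ there are distinct sites $x_1,\dots,x_N\in\mathbb R^m$, with $N_0\le N\le c_mN_0$, and a finite family $\mathcal F$ of affine functions such that:*

*(i) all sites lie in the convex hull of at most $m+1$ of them, called corners;*

*(ii) every $\ell\in\mathcal F$ has $\partial_m\ell>0$, and satisfies $\ell\le1$ and $\ell\ne0$ at each site;*

*(iii) every $y\in\mathbb R^N$ can be written as $y_s=\sum_{\ell\in\mathcal F}a_\ell\,\ell(x_s)_+$ with $\sum_\ell|a_\ell|\le c_mN^{1/q_*}|y|$.*

*Proof.* *Case $m\le3$ (geometric spacing).* Take $N:=\lceil N_0\rceil$, $x_s:=-4^{-s}e_m$ and $\ell_r(x):=1+\frac12 4^re_m^\top x$ for $1\le r,s\le N$. Then $\ell_r(x_s)=1-\frac12 4^{r-s}$, which is negative for $s<r$ and lies in $[\frac12,1)$ otherwise. So (i) and (ii) hold.

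The matrix $(\ell_r(x_s)_+)_{s,r}$ is lower triangular and Toeplitz, with generating function
$$\sum_{d\ge0}\big(1-\tfrac12 4^{-d}\big)z^d=\frac{1+z/2}{2(1-z)(1-z/4)} .$$
The coefficients of the reciprocal series have absolute sum at most $10$. Hence $\|a\|_1\le10\|y\|_1\le10\sqrt N|y|$.

*Case $m\ge4$ (a grid).* Take the points of $r^{-1}\mathbb Z^m$ in $\operatorname{conv}\{0,e_1,\dots,e_m\}$, where $r$ is the least positive integer giving $N\ge N_0$. Then $N\asymp r^m$. We use the Radon-transform argument for the Sobolev embedding of Mao et al. (2024).

Let φ be smooth and supported in the ball of radius $1/3$, with $\varphi(0)=1$. For a unit vector $y$ put $F(x):=\sum_sy_s\varphi(r(x-x_s))$. The supports are disjoint, so $\|F\|_{H^j}\le c_{m,j}\,r^{j-m/2}$ for integers $j\ge0$. Interpolation gives $\|F\|_{H^{(m+3)/2}}\le c_mr^{3/2}$.

Fourier inversion in polar coordinates gives $F(x)=\int F_u(u^\top x)\,du$. The integral runs over unit vectors with $u_m>0$, and $F_u$ is the smooth real function
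$$F_u(t):=(2\pi)^{-m}\int_{\mathbb R}|\omega|^{m-1}\hat F(\omega u)e^{i\omega t}\,d\omega .$$
By Plancherel's theorem,
$$\int\|F_u\|_{H^2(\mathbb R)}^2\,du=c_m\int_{\mathbb R^m}(1+|\zeta|^2)^2|\zeta|^{m-1}|\hat F(\zeta)|^2\,d\zeta\le c_mr^3 .$$
Let χ be smooth, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Then
$$y_s=F(x_s)=\int\!\!\int_{-2}^2(\chi F_u)''(t)\,(u^\top x_s-t)_+\,dt\,du .$$
By Cauchy–Schwarz, the density has $L^1$ norm at most $c_mr^{3/2}$.

Discard the null set of $(u,t)$ whose hyperplane contains a site. The remaining functions $\ell=(u^\top x-t)/3$ satisfy (ii). Taking the inner product of the last display with $y$ shows that
$$\sup_\ell\Big|\sum_sy_s\,\ell(x_s)_+\Big|\ge\tau:=\frac1{c_mr^{3/2}}\qquad\text{for every unit }y .$$
Choose a finite subfamily $\mathcal F$ whose vectors $(\ell(x_s)_+)_s$ form a $\tau/2$-net of all such vectors. Their absolutely convex hull has support function at least $\tau/2$ on the unit sphere, so it contains the ball of radius $\tau/2$. Since $r^{3/2}\asymp N^{1/q_*}$, (iii) follows. □

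### E.2 Stable global minimizers

*Proof of Theorem 5.* Let $J:=1$ if $m=1$, and $J:=\lfloor1/((4m+4)T)\rfloor$ otherwise. Then $J\asymp J'_T$. Apply Lemma E.1 with
$$N_0:=c_*\Big(\frac{Jn}{\eta^2\sigma^2}\Big)^{1-\alpha},$$
where $c_*>0$ depends only on $m$ and is fixed in Step 3. As $n\to\infty$, we have $N\to\infty$ and $N=o(n)$.

*Step 1 (copies that do not interact).* This step plays the role of the disjoint caps of Liang et al. (2025), and is needed only for $m\ge2$. The affine maps
$$\Gamma_t(x):=x+te_1-(2t\,e_1^\top x+t^2)e_m$$
satisfy $\Gamma_s\Gamma_t=\Gamma_{s+t}$. By (ii), $\ell(\Gamma_tx_s)\to-\infty$ as $|t|\to\infty$. For $j=1,\dots,J$, let the $j$-th copy consist of the sites $\Gamma_{jt_0}x_s$ and the functions $\ell\circ\Gamma_{-jt_0}$, $\ell\in\mathcal F$. For large $t_0$ the copies are disjoint, and the functions of each copy are negative on all other copies.

For every $m$, now scale the sites into the unit ball and transform the functions accordingly. Their values at the sites do not change.

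*Step 2 (multiplicities).* Divide the $n$ samples as evenly as possible among the copies. Within a copy, give each site $\lceil n/(2JN)\rceil$ samples and share the rest evenly among the corners. For large $n$, each copy has at most $2n/J$ samples and each corner has at least $n/((4m+4)J)\ge Tn$. A half-space containing a site contains a corner of its copy, so $n_T=n$.

*Step 3 (site means).* Let site $s$ carry $n_s$ samples with mean response $y_s$. The variables $n_sy_s^2$ are independent, with mean $\sigma^2$ and variance at most $3A^4$. Since $J$ is fixed, Chebyshev's inequality shows that, with probability tending to one, every copy satisfies
$$\tfrac12\sigma^2N\le\sum_sn_sy_s^2\le2\sigma^2N .$$
On this event $|y|^2\le4JN^2\sigma^2/n$ in each copy. Note that $1+1/q_*=1/(2-2\alpha)$. By (iii), each copy is interpolated with
$$\sum_\ell|a_\ell|\le c_mN^{1+1/q_*}\sigma\sqrt{J/n}\le\frac{J}{12\eta},$$
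provided $c_*$ is small enough.

*Step 4 (the network).* For each nonzero $a_\ell$ of each copy, use a neuron with output weight $\operatorname{sign}(a_\ell)\sqrt{|a_\ell|}$ and preactivation $\sqrt{|a_\ell|}\,\ell$. Set $\beta=0$. No sample lies on a kink. The network outputs $y_s\in[-A,A]$ at site $s$, so it minimizes $L_n$ globally.

The residuals sum to zero at each site. Hence $\nabla^2L_n=\frac2n\sum_i\nabla_\theta f_\theta(X_i)\nabla_\theta f_\theta(X_i)^\top$. Its nonzero eigenvalues are those of $\frac2n(\mathbf 1\mathbf 1^\top+M)$, where $M$ is the Gram matrix of the gradients in the neuron parameters. By Step 1, $M$ is block diagonal over the copies. An active neuron contributes
$$|a_\ell|\big(\ell(X_i)^2+|X_i|^2+1\big)\le3|a_\ell|$$
to $M_{ii}$. Each block therefore has trace at most $\frac{2n}J\cdot\frac{3J}{12\eta}=\frac n{2\eta}$, and
$$\lambda_{\max}(\nabla^2L_n)\le2+1/\eta\le2/\eta .$$

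*Step 5 (the gain).* Summing over the sites of all copies,
$$A^2\hat\varepsilon_T-L_T(\theta)=E_T(\theta)=\frac1n\sum_sn_sy_s^2\ \ge\ \frac{JN\sigma^2}{2n}\ \ge\ c_m\Big(\frac J\eta\Big)^{2-2\alpha}\Big(\frac{J\sigma^2}n\Big)^{\alpha}.\qquad\square$$
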